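\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Wealth}{\mathrm{Wealth}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{From One Iterated Logarithm to Two:\\
The Exact Penalty of Empirical Bernstein Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Orabona26a} gives a betting strategy whose log wealth is at least a fraction $\alpha$ of the empirical Bernstein exponent, minus a penalty. We find the smallest penalty that any strategy can guarantee when the sum of the squared outcomes is at most $V$. For fixed $\alpha$ and $V\to\infty$ it is
\[
\alpha\log\log V+\tfrac{\alpha}{2}\log\log\log V-\tfrac{\alpha}{2}\log\pi+(1-\alpha)\log(1-\alpha)+o(1),
\]
and so is the minimax regret in $V$ rounds against $\alpha$ times the log wealth of the best constant bet. For a fixed integer $V$ and $\alpha\to1$, a second iterated logarithm appears: the penalty is
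\[
\log\log\tfrac{1}{1-\alpha}+\log\tfrac{V^Ve^{-V}}{(V-1)!}+o(1),
\]
and every mixture of constant bets misses it by at least $\log 2-o(1)$. For all $\alpha$ and $V$, we determine the penalty up to a universal additive constant.
\end{abstract}

\section{Exact Penalty through Matching Strategies and Adversaries}

We start with some notation and a lemma on constant bets. For outcomes $g_1,g_2,\ldots\in[-1,1]$, let $G_t=\sum_{i=1}^t g_i$ and $S_t=\sum_{i=1}^t g_i^2$. Let $\psi(\beta)=-\log(1-\beta)-\beta$ and $\Psi(x)=x-\log(1+x)$. For $x,s\geq0$, set
\[
\Lambda(x,s)=\sup_{0\leq\beta<1}\big(\beta x-\psi(\beta)s\big)=s\,\Psi(x/s),
\]
where $\Lambda(x,0)=x$. This function is continuous, and for $s>0$
\begin{equation}
\label{eq:quad}
\frac{x^2}{2(x+s)}\leq\Lambda(x,s)\leq\frac{x^2}{2s}~.
\end{equation}
Our two benchmarks are the empirical Bernstein exponent and the log wealth of the best constant bet:
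\[
\Lambda_t=\Lambda(|G_t|,S_t),\qquad
L_t=\max_{|\beta|\leq1}\log W_t(\beta),\qquad\text{where }W_t(\beta)=\prod_{i=1}^t(1+\beta g_i)~.
\]
They satisfy $0\leq\Lambda_t\leq L_t$, by the inequality of \citet{FanGL15}
\begin{equation}
\label{eq:fan}
\log(1+\beta g)\geq\beta g-\psi(|\beta|)g^2,\qquad|\beta|<1,\ |g|\leq1~.
\end{equation}

\begin{lemma}
\label{lemma:local}
Suppose that $L=L_t$ is positive and is attained at $b\in(0,1]$.
\begin{itemize}
\item[(i)] If $b\leq1/4$, then $b^2S_t/4\leq L\leq b^2S_t$.
\item[(ii)] If $b<1$ and $0\leq\beta<1$, then
$\displaystyle\log W_t(\beta)\geq L-L\,\frac{(1+b)(\beta/b-1)^2}{1-\max(b,\beta)}$.
\item[(iii)] $\displaystyle\int_0^1\frac{W_t(\beta)}{\sqrt{1-\beta}}\,d\beta\geq\frac{b\,e^{L-2}}{\sqrt{2(1+L)}}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $b<1$ and $z_i=bg_i$. The optimality of $b$ gives $\sum_i\frac{z_i}{1+z_i}=0$, so $L=\sum_i d(z_i)$ with $d(z)=\log(1+z)-\frac{z}{1+z}$. The function $(1+z)d(z)$ and its derivative vanish at zero, and its second derivative is $\frac1{1+z}$. Hence
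\begin{equation}
\label{eq:d}
\frac{z_i^2}{2(1+b)(1+z_i)}\leq d(z_i)\leq\frac{z_i^2}{2(1-b)(1+z_i)},
\end{equation}
which gives (i).

Let $a_i=(\beta/b-1)\frac{z_i}{1+z_i}$, so that $1+a_i=\frac{1+\beta g_i}{1+bg_i}$ and $\sum_ia_i=0$. We have
\[
a_i-\log(1+a_i)\leq\frac{a_i^2}{2\min(1,1+a_i)}
=\frac{(\beta/b-1)^2z_i^2}{2(1+z_i)\min(1+bg_i,1+\beta g_i)}~.
\]
Summing over $i$ and using \eqref{eq:d} gives (ii).

For (iii), let $h=\max\big(\sqrt{\frac{1-b}{1+L}},\frac1{1+L}\big)$. On $[(1-h)b,b]$ we have $\log W_t(\beta)\geq L-2$. This follows from (ii) if $h$ equals the first term. Otherwise it follows from the concavity of $\log W_t$ and $W_t(0)=1$. The interval has length $bh$, and on it $1-\beta\leq1-b+h\leq2(1+L)h^2$.
\end{proof}

A \emph{strategy} chooses each bet $w_t$ as a Borel function of the past outcomes. Its wealth $\Wealth_t=\Wealth_0+\sum_{i=1}^tw_ig_i$ must be non-negative on every sequence, and we call $\Wealth_0$ its \emph{capital}. Strategies can be scaled, added and integrated. In particular, a finite measure $\nu$ on $[-1,1]$ defines a \emph{mixture}, with capital $\nu([-1,1])$ and wealth $\int W_t(\beta)\,d\nu(\beta)$.

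A symmetric mixture pays a factor of two for not knowing the sign of $G_t$. The next lemma removes this factor for bets close to one.

\begin{lemma}
\label{lemma:sign}
For $0\leq\beta<1$, there is a strategy with capital $c(\beta)=\min\big(2,1+12/\sqrt{\psi(\beta)}\big)$ such that $\Wealth_t\geq\exp(\beta|G_t|-\psi(\beta)S_t)$ for all $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:fan}, the wealth $W_t(\beta)+W_t(-\beta)$ is large enough, and it needs capital $2$. So assume that $\psi=\psi(\beta)>144$, and let $\delta=\psi^{-1/2}$. Let $\rho(x)=|x|$ for $|x|\geq\delta$ and $\rho(x)=\frac{x^2+\delta^2}{2\delta}$ otherwise. Then $\rho(x)\geq|x|$ and $|\rho'|\leq1$.

For $|g|\leq1$, the remainder $\rho(x+g)-\rho(x)-\rho'(x)g$ lies in $[0,\frac{g^2}{2\delta}]$. It vanishes if $|x|\geq1+\delta$, and otherwise $\rho(x+g)\leq3$. Therefore
\[
e^{\beta\rho(x+g)}-e^{\beta\rho(x)+\beta\rho'(x)g}\leq\frac{e^3g^2}{2\delta}\leq11\delta\psi g^2\leq11\delta\big(e^{\psi g^2}-1\big)~.
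\]
Rearranging and using \eqref{eq:fan},
\[
e^{-\psi g^2}\big(e^{\beta\rho(x+g)}+11\delta\big)\leq e^{\beta\rho(x)}\big(1+\beta\rho'(x)g\big)+11\delta~.
\]
So $U_t=e^{-\psi S_t}(e^{\beta\rho(G_t)}+11\delta)$ satisfies $U_t\leq U_{t-1}+w_tg_t$ for the bet
\[
w_t=\beta\rho'(G_{t-1})\,e^{\beta\rho(G_{t-1})-\psi S_{t-1}}~.
\]
Since $U_0\leq1+12\delta$, these bets keep the wealth at least $U_t$.
\end{proof}

We can now define the quantities that we study. Let $0<\alpha<1$ and $V\geq1$, and from now on write
\[
\eta=1-\alpha~.
\]
The \emph{optimal penalty} $R(\alpha,V)$ is the infimum of the numbers $p$ for which a strategy with capital $1$ guarantees
\[
\log\Wealth_t\geq\alpha\Lambda_t-p\qquad\text{on every sequence, at every $t$ with $S_t\leq V$}~.
\]
The number of rounds is not limited. Equivalently, $e^{R(\alpha,V)}$ is the infimum of the capitals that guarantee $\Wealth_t\geq e^{\alpha\Lambda_t}$ whenever $S_t\leq V$. We also consider the minimax $\alpha$-regret with horizon $T$,
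\[
\bar R(\alpha,T)=\inf\ \sup_{g_1,\ldots,g_T\in[-1,1]}\big(\alpha L_T-\log\Wealth_T\big),
\]
where the infimum is over the strategies with capital $1$.

Theorem~1 of \citet{Orabona26a} guarantees $\log\Wealth_t\geq\alpha\Lambda_t-p(S_t/|G_t|)$, with
\[
p(z)=\log\frac{2\log^2(\gamma(1+z)/\alpha)}{\log\gamma\,\log(1/\alpha)}
\]
for a constant $\gamma>1$. By \eqref{eq:quad}, $\Lambda_t\leq1/2$ unless $S_t/|G_t|\leq\sqrt{S_t}$. So any guarantee of this form with a non-decreasing $p$ implies $e^{R(\alpha,V)}\leq\sqrt e+e^{p(\sqrt V)}$. In particular, lower bounds on $R$ limit every such guarantee. For $\alpha\geq1/2$ and $V\geq3$, the function $p$ above gives
\begin{equation}
\label{eq:source}
R(\alpha,V)\leq2\log\log V+\log\frac1\eta+O(1)~.
\end{equation}

Our lower bounds on $R$ use an adversary who drifts in one direction and occasionally jumps by one in the other.

\begin{lemma}
\label{lemma:poisson}
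Let $N$ be a Poisson process of rate one. Let $Y$ start at zero, move with velocity $\sigma\in\{-1,1\}$, and jump by $-\sigma$ when $N$ jumps. The sign $\sigma$ may be reset after each jump as a function of the past. If $\tau$ is a finite stopping time with $N_\tau\leq V$, then
\[
e^{R(\alpha,V)}\geq\E\exp\big(\alpha\Lambda(|Y_\tau|,N_\tau)\big)~.
\]
\end{lemma}
\begin{proof}
By Fatou's lemma, we may assume that $\tau\leq K$ for a constant $K$. Fix $\theta,h\in(0,1)$. Let $q_0=0$, and let $q_i$ be the minimum of $q_{i-1}+h$, the first jump time after $q_{i-1}$, and $\tau$. Since $Y$ is a martingale, the outcomes $g_i=\theta(Y_{q_i}-Y_{q_{i-1}})$ are martingale differences in $[-1,1]$.

These outcomes are eventually zero and sum to $\theta Y_\tau$. The sum of their squares lies between $\theta^2(1-h)^2N_\tau$ and $\theta^2(N_\tau+hK)$, so it is at most $V$ for small $h$. The wealth of any strategy is a non-negative martingale. Hence a capital that guarantees $e^{\alpha\Lambda_t}$ is at least $\E\lim_te^{\alpha\Lambda_t}$. Let $h\to0$ and then $\theta\to1$, using Fatou's lemma and the continuity of $\Lambda$.
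\end{proof}

The penalty behaves differently on the two sides of $\eta V=1$. We begin with large $\eta V$.

\begin{theorem}
\label{thm:large}
Let $n=\log(\eta V)$ and $m=\max\big(\log n,\frac1{2\eta}\big)$. As $n\to\infty$, uniformly in $\alpha\in(0,1)$,
\[
R(\alpha,V)=\log n+\frac\alpha2\log\frac m\pi-\eta m+\eta\log\eta+o(1)~.
\]
For integer $V$, the same formula holds for $\bar R(\alpha,V)$. In particular, both are equal to
\begin{align*}
&\alpha\log\log V+\frac\alpha2\log\log\log V-\frac\alpha2\log\pi+\eta\log\eta+o(1)
&&\text{if $\alpha$ is fixed},\\
&\log\log(\eta V)+\frac12\log\frac1{2\pi e\eta}+o(1)
&&\text{if }\eta\leq\frac1{2\log n}~.
\end{align*}
\end{theorem}

So the two coefficients in \eqref{eq:source} can be lowered from $2$ and $1$ to $\alpha$ and $\frac12$, and no further. The strategy in the proof is essentially the mixture with density proportional to $|\beta|^{-1}\log^{\alpha-1}(|\beta|\sqrt{\eta V})$.

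\begin{proof}
Define
\[
A=\eta^\eta\,n\,(m/\pi)^{\alpha/2}e^{-\eta m},\qquad v(u)=Au^\alpha,\qquad u(\beta)=1+\frac2n\log|\beta|~.
\]
We must show that $e^R$ and $e^{\bar R}$ are $(1+o(1))A$. Until the last step, assume that $\alpha\geq\alpha_0$ for a fixed $\alpha_0>0$, and fix $\eps\in(0,1/8)$. Constants in $O(\eps)$ are absolute. All other asymptotic notation refers to $n\to\infty$ and depends only on $\alpha_0$ and $\eps$. Since $\frac12\leq\eta m\leq\frac12+\eta\log n$, the quantity $A\sqrt\eta$ is at least a constant times $n^\alpha$. Hence
\begin{equation}
\label{eq:Alarge}
\eta^{-1/2}=o(A)~.
\end{equation}

\medskip\noindent\textbf{Upper bound.}
We build a mixture with capital $(1+O(\eps))A$ and wealth at least $(1-O(\eps))e^{\alpha L_t}$ whenever $S_t\leq V$. This bounds both $R$ and $\bar R$, because $\Lambda_t\leq L_t$ and $S_t\leq t$.

The main component is the symmetric measure that gives $[-\beta,\beta]$ the mass $v(\max(0,u(\beta)+\eps))$. Its total mass is $(1+\eps)^\alpha A$, and on its support its density is
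\[
\frac{v'(u(\beta)+\eps)}{n|\beta|}~.
\]
Let $b_0=(\eta V)^{-1/2}$, so that $u(b_0)=0$. We add an atom of mass $\eps A$ at zero, the density $11\sqrt V$ on $[-b_0,b_0]$, and the density $11/\big(\eps\sqrt{\eta(1-|\beta|)}\big)$ on $[-1,1]$. By \eqref{eq:Alarge}, the last two have mass $o(A)$.

Fix a sequence with $S_t\leq V$, and let $L=L_t$. If $e^{\alpha L}\leq\eps A$, the atom is enough. So assume that $L\geq\log(\eps A)$, which tends to infinity. By symmetry, assume that the best bet $b$ is positive.

If $b\geq\eps$, Lemma~\ref{lemma:local}(iii) and $\eta(1+L)\leq e^{2\eta L}$ show that the last component has wealth at least $e^{\alpha L}$. If $b\leq b_0$, Lemma~\ref{lemma:local}(i) gives $1\leq L\leq b^2V$. Then $[b-V^{-1/2},b]\subset[0,b_0]$, and $W_t(\beta)\geq e^{L-2}$ on this interval by Lemma~\ref{lemma:local}(ii). So the uniform component has wealth at least $e^L$.

It remains to consider $b_0\leq b\leq\eps$. Put $u=u(b)+\eps\in[\eps,1+\eps]$. For $|r|\leq\eps$, Lemma~\ref{lemma:local}(ii) gives $\log W_t((1+r)b)\geq L-(1+O(\eps))Lr^2$. Integrating over $r$, for large $n$ these bets contribute at least $(1-O(\eps))B$ to the main component, where
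\[
B=\frac{v'(u)}{n}\sqrt{\frac\pi L}\,e^L~.
\]
From the definition of $A$,
\begin{equation}
\label{eq:B}
\frac{B}{e^{\alpha L}}=u^{-\eta}\sqrt{\frac mL}\left(\alpha^{1/\eta}\,\eta\sqrt{\frac\pi m}\;e^{L-m}\right)^{\eta}~.
\end{equation}
As a function of $L$, this ratio decreases up to $\frac1{2\eta}$ and increases afterwards. There are three cases.
\begin{itemize}
\item Let $m=\frac1{2\eta}$. Then $\eta\to0$, and the minimum of \eqref{eq:B}, attained at $L=m$, tends to one.
\item Let $m=\log n$ and $L\geq(1+\eps)m$. Then \eqref{eq:B} is at least its value at $L=(1+\eps)m$. There the expression in parentheses tends to infinity, because $\alpha^{1/\eta}\geq e^{-1/\alpha_0}$ and $\eta\geq\frac1{2m}$. So the ratio is at least $1-O(\eps)$.
\item Let $m=\log n$ and $L\leq(1+\eps)m$. Now we also count the bets with $|\beta|\leq b/n$, whose mass in the main component is $(1-o(1))v(u)$. For them, Lemma~\ref{lemma:local}(i) gives $\beta^2S_t\leq4L/n^2=o(1)$, and so
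\[
\frac{W_t(\beta)+W_t(-\beta)}2\geq\prod_{i=1}^t\sqrt{1-\beta^2g_i^2}\geq1-o(1)~.
\]
Hence the wealth is at least $(1-O(\eps))(v(u)+B)$. By the weighted AM--GM inequality,
\[
v(u)+B\geq\left(\frac{v(u)}\eta\right)^\eta\left(\frac B\alpha\right)^\alpha
=\left(\frac mL\right)^{\alpha/2}e^{\alpha L}\geq(1-\eps)e^{\alpha L}~.
\]
\end{itemize}
Rescaling the mixture and letting $\eps\to0$ proves the upper bound.

\medskip\noindent\textbf{Lower bound: two adversaries.}
The adversary will stop where the estimates above are tight. We need one adversary for $\bar R$ and one for $R$. Each comes with a process $(X,s)$, a convex function $\phi$, and non-negative submartingales $Z(\beta)$.

For $\bar R$, toss a fair $\pm1$ coin and play zeros after stopping. Let $X=|G_t|$, $s=t$, $\phi=\log\cosh$, and $Z(\beta)=e^{-\phi(\beta)s}\cosh(\beta X)$, which is a martingale.

For $R$, use Lemma~\ref{lemma:poisson}, resetting $\sigma$ to the sign of $Y$ after each jump. Let $X=|Y|$, $s=N$ and $\phi=\psi$. Thus $X$ grows at unit speed and jumps to $|X-1|$. With $\beta'=\frac\beta{1-\beta}$ and $a=\frac{\sinh\beta}{\sinh\beta'}$, let
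\[
Z(\beta)=\tfrac12e^{-\psi(\beta)s}H(X),\qquad H(x)=e^{\beta x}+ae^{-\beta'x}~.
\]
The ratio $\sinh(\beta x)/\sinh(\beta'x)$ decreases in $x>0$, so $H(x)\geq H(-x)$ on $[0,1]$. Therefore, for $x\geq0$,
\begin{align*}
H'(x)+e^{-\psi(\beta)}H(|x-1|)-H(x)
&\geq H'(x)+(1-\beta)e^\beta H(x-1)-H(x)\\
&=ae^{-\beta'x}\Big((1-\beta)e^{\beta+\beta'}-\frac1{1-\beta}\Big)~.
\end{align*}
This is non-negative, since $\beta+\beta'\geq-2\log(1-\beta)$ by comparing power series. So $Z(\beta)$ has non-negative drift and is a submartingale.

In both cases, put
\[
f(\beta)=\beta X-\phi(\beta)s,\qquad\ell=\sup_{\beta\geq0}f(\beta),
\]
with $\beta<1$ when $\phi=\psi$. For the Poisson adversary, $\ell=\Lambda(|Y|,N)$. For the coin, $\ell=L_t$, because $1+g\tanh\beta=e^{\beta g}/\cosh\beta$ for $g=\pm1$. It is therefore enough to find, in each case, a stopping time $\tau$ with $s_\tau\leq V$ and $\E e^{\alpha\ell_\tau}$ close to $A$. We use only the following common properties.
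\begin{itemize}
\item $\phi$ is smooth, with $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$.
\item The initial value of $Z(\beta)$ tends to one as $\beta\to0$, and
\[
Z(\beta)\leq\tfrac12e^{f(\beta)}+\tfrac12e^{-\phi(\beta)s}\leq e^{f(\beta)}~.
\]
\item At a jump or toss, $s$ increases by one and $X$ increases by at most one.
\item $\ell\geq\Lambda(X,s)$, so $X\leq2\ell+\sqrt{2\ell s}$ by \eqref{eq:quad}.
\end{itemize}

\medskip\noindent\textbf{Lower bound: the stopping time.}
Let $s_0=\lceil me^{\eps n/2}\rceil$ and $s_1=\lceil me^{(1-\eps/2)n}\rceil$. For large $n$ we have $\eta m\leq\log n$, and hence $s_1\leq V$. For $s\leq s_1$, define
\[
\bar u(s)=1-\frac1n\log\frac{\max(s,s_0)}m,\qquad
\lambda(s)=m+\log\left(\frac{\bar u(s)}\eta\sqrt{\frac m\pi}\right)~.
\]
We have $\eps/3\leq\bar u\leq1$ and $1\leq1/\eta\leq2m$, so $\lambda=(1+o(1))m$. The definitions also give
\begin{equation}
\label{eq:barrier}
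e^{\alpha\lambda}=v(\bar u)\,\frac{e^m}{\eta n}
=\frac1\alpha\cdot\frac{v'(\bar u)}n\sqrt{\frac\pi m}\,e^\lambda~.
\end{equation}
Let $\tau$ be the first time at which $\ell\geq\lambda(s)$ or $s=s_1$. Up to and including time $\tau$,
\begin{equation}
\label{eq:X}
X\leq3\sqrt{m\max(s,s_0)}~.
\end{equation}

Let $\nu$ have density $\frac{2v'(u(\beta))}{n\beta}$ on $[e^{-(1-\eps)n/2},e^{-\eps n/2}]$, the interval where $\eps\leq u(\beta)\leq1-\eps$. The submartingale $M=\int Z(\beta)\,d\nu(\beta)$ is bounded up to time $\tau$ by \eqref{eq:X}. So
\[
\E M_\tau\geq M_0=\big((1-\eps)^\alpha-\eps^\alpha-o(1)\big)A~.
\]
We claim that, on every path,
\begin{equation}
\label{eq:claim}
M_\tau\leq(1+o(1))e^{\alpha\ell_\tau}+o(A)~.
\end{equation}
The lower bound follows by taking expectations and letting $\eps\to0$. To prove \eqref{eq:claim}, we evaluate everything at time $\tau$ and take $\beta$ in the support of $\nu$.

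Suppose that $s=s_1$. Then $\beta\sqrt s\geq\sqrt m\,e^{\eps n/4}$. By \eqref{eq:X}, $f(\beta)\leq3\beta\sqrt{ms}-\beta^2s/3$, which tends to $-\infty$ uniformly. So $M_\tau=o(A)$.

Suppose that $s\leq s_0$. Then $\ell\geq\lambda$ and $\bar u\geq1-\eps$. By \eqref{eq:X} and $m\geq\log n$,
\[
f(\beta)\leq\beta X\leq4me^{-\eps n/4}\leq m-\log n+o(1)~.
\]
Hence $M_\tau\leq(1+o(1))v(\bar u)e^m/n\leq(1+o(1))e^{\alpha\ell}$, by \eqref{eq:barrier}.

Suppose that $s_0<s<s_1$. By \eqref{eq:X}, $X/s=o(1)$. So the maximizer $b$ of $f$ satisfies $b=(1+o(1))X/s=o(1)$ and $\ell=(\frac12+o(1))b^2s$. A jump or toss at time $\tau$ raises $\ell$ by at most $b$ and changes $\lambda$ by $o(1)$. Hence
\[
\ell=\lambda+o(1)=(1+o(1))m,\qquad u(b)=\bar u+O(1/n)~.
\]
Both $b$ and $\beta$ are $o(1)$, so $f''=-(1+o(1))s$ between them. Writing $\beta=rb$, we get
\[
f(\beta)\leq\ell-(1-o(1))\,\ell\,(r-1)^2,\qquad\phi(\beta)s\geq\ell r^2/2~.
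\]
We split the integral that defines $M_\tau$ into three parts.
\begin{itemize}
\item For $r\geq1/2$ we have $v'(u(\beta))\leq(1+o(1))v'(\bar u)$, as $v'$ decreases. This part is at most
\[
(1+o(1))\frac{v'(\bar u)}n\int_{1/2}^\infty\left(e^{\ell-(1-o(1))\ell(r-1)^2}+e^{-\ell r^2/2}\right)\frac{dr}r~.
\]
The integral is $(1+o(1))\sqrt{\pi/m}\,e^\lambda$. By \eqref{eq:barrier}, the bound is $(\alpha+o(1))e^{\alpha\lambda}$.
\item For $m^{-2}<r<1/2$ we have $f(\beta)\leq0.8\ell$, and the $\nu$-mass is $O(A\log(m)/n)$. Since $v'(\bar u)\geq\alpha_0A$, this part is $o(e^{\alpha\lambda})$ by \eqref{eq:barrier}.
\item For $r\leq m^{-2}$ we have $f(\beta)\leq\beta X=O(1/m)$, and the $\nu$-mass is at most $v(\bar u)$. By \eqref{eq:barrier} and $e^m\geq n$, this part is at most $(\eta+o(1))e^{\alpha\lambda}$.
\end{itemize}
Since $\alpha+\eta=1$, this proves \eqref{eq:claim}.

\medskip\noindent\textbf{Small $\alpha$.}
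Averaging the fractions of wealth bet by two strategies gives at least the same average of their log wealths. So $R$ and $\bar R$ are convex in $\alpha$, and they vanish at $\alpha=0$. Let $K=\log V\sqrt{(\log\log V)/\pi}$. Uniformly in $\alpha\leq1/2$, we have $\log A=\alpha\log K+\eta\log\eta+o(1)$.

We have shown that the convex functions $R(\alpha,V)-\alpha\log K$ converge pointwise on $[0,1/2]$ to the continuous function $\eta\log\eta$. Such convergence is uniform, and the same argument applies to $\bar R$. Together with the case $\alpha_0=1/2$, this covers all $\alpha$.
\end{proof}

When $\eta V$ is small, one might expect the penalty to settle at about $\frac12\log V$, as it does with a horizon of $V$ rounds. Instead it keeps growing as $\alpha\to1$, because of the bets close to $\pm1$. Let $\kappa(s)=s^se^{-s}/\Gamma(s)$. By Stirling's bounds, $\sqrt V/e\leq\kappa(V)\leq\sqrt V$ for integers $V\geq1$.

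\begin{theorem}
\label{thm:small}
Let $V$ be a positive integer with $\eta V\leq1/8$, and let $n=\log\frac1{\eta V}$. Then
\[
\kappa(V)\,(n-1)\leq e^{R(\alpha,V)}\leq\kappa(V)\,\big(n+24\sqrt n+70\big)~.
\]
Hence, as $\eta V\to0$, uniformly in $V$,
\[
R(\alpha,V)=\log\log\frac1{\eta V}+\log\frac{V^Ve^{-V}}{(V-1)!}+o(1)~.
\]
In the same limit, every mixture has penalty at least $R(\alpha,V)+\log2-o(1)$.
\end{theorem}

In particular, $\alpha=1$ is impossible. No strategy has bounded regret against $\Lambda_t$, and so none has it against $L_t$, even on the sequences with $S_t\leq1$.

\begin{proof}
\textbf{Lower bound.}
Use Lemma~\ref{lemma:poisson} with $\sigma=1$ throughout, and let $\tau$ be the time of the $V$-th jump. Then $Y_\tau=\tau-V$, and $\tau$ has density $z^{V-1}e^{-z}/\Gamma(V)$. For $z\geq V$,
\[
\Lambda(z-V,V)=z-V-V\log(z/V)\leq z,
\]
so the density equals $\kappa(V)e^{-\Lambda(z-V,V)}/z$. For $1\leq K\leq e^n$, using $e^{-y}\geq1-y$ on $[0,1]$,
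\begin{equation}
\label{eq:gamma}
\E\left[e^{\alpha\Lambda(\tau-V,V)};\ \tau\geq KV\right]\geq\kappa(V)\int_{KV}^\infty e^{-\eta z}\,\frac{dz}z\geq\kappa(V)(n-\log K-1)~.
\end{equation}
Taking $K=1$ gives the lower bound.

\medskip\noindent\textbf{Upper bound.}
Let $0<S=S_t\leq V$ and $D=|G_t|+S$. For $y>0$, define $J(y)=e^{(1-y)D}y^S$. For $y\leq1$, this is the wealth guaranteed by Lemma~\ref{lemma:sign} with $\beta=1-y$. The maximum of $J$ is $e^{\Lambda_t}$, attained at $\hat y=S/D\leq1$. With $y_0=\eta V$, we claim that
\begin{equation}
\label{eq:cover}
e^{\alpha\Lambda_t}\leq1+J(y_0)+\kappa(V)\int_{y_0}^1J(y)\,\frac{dy}y+e\sqrt{\frac2\eta}\int_0^{2y_0}J(y)\,\frac{dy}{\sqrt y}~.
\end{equation}

Suppose first that $\hat y\geq y_0$. We have
\[
\frac1{\kappa(S)}=\int_0^\infty\big(re^{1-r}\big)^S\,\frac{dr}r,\qquad\frac{J(ry)}{J(y)}=e^{yD(1-r)}r^S~.
\]
The first identity shows that $\kappa$ is increasing. The ratio in the second equals $(re^{1-r})^S$ if $y=\hat y$. It is at most $(re^{1-r})^S$ if $y=y_0$ and $r\leq1$, or if $y=1$ and $r\geq1$. Therefore
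\[
e^{\Lambda_t}=\kappa(S)\int_0^\infty J(y)\,\frac{dy}y\leq J(y_0)+\kappa(V)\int_{y_0}^1J(y)\,\frac{dy}y+J(1),
\]
and $J(1)=1$.

Suppose now that $\hat y<y_0$. Let $D'=\max(D,1/\eta)$ and $h=\max\big(\sqrt{\hat y/D'},1/D'\big)$. Since $\eta\leq y_0$, we have $h\leq y_0$. On $[\hat y,\hat y+h]$,
\[
\Lambda_t-\log J(y)\leq S\,\Psi(h/\hat y)\leq\min\big(Dh,Dh^2/\hat y\big)\leq1
\qquad\text{and}\qquad y\leq2D'h^2~.
\]
So the last term of \eqref{eq:cover} is at least $e^{\Lambda_t}/\sqrt{\eta D'}$. Since $\hat y\leq1/8$, we have $\Lambda_t/D=1-\hat y+\hat y\log\hat y\geq1/2$. Hence $\eta D'\leq1+2\eta\Lambda_t\leq e^{2\eta\Lambda_t}$, and \eqref{eq:cover} follows.

Keep one unit of capital aside, which also covers the case $S_t=0$. Obtain the other terms of \eqref{eq:cover} by integrating the strategies of Lemma~\ref{lemma:sign}. Since $\psi(1-e^{-z})\geq z-1$, the total capital is at most
\begin{align*}
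3+8e\sqrt V+\kappa(V)\int_0^nc(1-e^{-z})\,dz
&\leq3+8e\sqrt V+\kappa(V)\big(n+1+24\sqrt n\big)\\
&\leq\kappa(V)\big(n+24\sqrt n+70\big)~.
\end{align*}

\medskip\noindent\textbf{Mixtures.}
Let $\nu$ be a mixture with capital $A$ that guarantees $e^{\alpha\Lambda_t}$ whenever $S_t\leq V$. Given $z\geq V$ and $\theta\in(0,1)$, play $V$ outcomes equal to $-\theta$ and $j$ outcomes equal to $z/j$. Letting $j\to\infty$ and then $\theta\to1$, we get
\[
\int e^{\beta z}(1-\beta)^V\,d\nu(\beta)\geq e^{\alpha\Lambda(z-V,V)}~.
\]
Set $z=\tau$ and take the expectation on the event $\tau\geq nV$, which has probability at most $1/n$. For $\beta>0$, the integrand has expectation at most one. For $\beta\leq0$, it is at most one on this event. By \eqref{eq:gamma},
\[
\nu((0,1])+A/n\geq\kappa(V)(n-\log n-1)~.
\]
The same holds for $\nu([-1,0))$. Adding the two inequalities gives $A\geq(2-o(1))\kappa(V)\,n$.
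\end{proof}

The two theorems together determine the penalty for all parameters. They also give a single strategy that nearly attains it without knowing $\alpha$ or $V$.

\begin{theorem}
\label{thm:all}
With $n=|\log(\eta V)|$, let
\[
F(\alpha,V)=\frac12\log\min\Big(V,\frac1\eta\Big)+\alpha\log(e+n)+\frac\alpha2\log\big(1+\eta\log(e+n)\big)~.
\]
There is a universal constant $C$ such that $|R(\alpha,V)-F(\alpha,V)|\leq C$ for all $\alpha\in(0,1)$ and $V\geq1$. Moreover, one strategy with capital $1$ guarantees, for all sequences, all $t$ and all $\alpha\in[1/2,1)$,
\[
\log\Wealth_t\geq\alpha\Lambda_t-F_t-3\log(1+F_t)-C,\qquad F_t=F(\alpha,\max(1,S_t))~.
\]
\end{theorem}
\begin{proof}
Choose $K\geq16$ such that the error in Theorem~\ref{thm:large} is at most one when $\eta V\geq K$. In that range, the first claim follows from
\[
\eta m=\eta\log n+O(1),\qquad\log m=\log\tfrac1\eta+\log(1+\eta\log n)+O(1),\qquad\eta\log\eta=O(1)~.
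\]
Note that $R$ is non-decreasing in $\alpha$ and in $V$. If $\eta V\leq1/K$, apply Theorem~\ref{thm:small} to $\lfloor V\rfloor$ and $\lceil V\rceil$. It gives $R=\frac12\log V+\log n+O(1)$. This is $F+O(1)$, because $n\leq\log\frac1\eta$ implies $\eta\log(e+n)=O(1)$.

If $1/K\leq\eta V\leq K$, then $F=\frac12\log V+O(1)$. The upper bound on $R$ follows by lowering $\eta$ to $1/(KV)$. The lower bound follows by raising $\eta$ to $K/V$ if $V>K$, and from $R\geq0$ otherwise.

For the second claim, fix an integer $j\geq1$ and a pair with $\alpha\geq1/2$ and $F(\alpha,V)\leq j$. Then $\log(e+n)\leq2j$ and $\min(V,1/\eta)\leq e^{2j}$. If $1/\eta\leq e^{2j}$, round $\eta$ down to the nearest number of the form $2^{-i}$ or $i/j$, with $i$ a positive integer. Otherwise, round $V$ up to a power of two.

The rounding changes $\eta$ or $V$ by a factor of at most two, and $\alpha$ by at most $1/j$. So the new pair has $F\leq j+C'$ for a universal $C'$, and it lies on one of $O(j)$ lines on which $\alpha$ or $V$ is constant. On each line, the pairs with $\alpha\geq1/2$, $V\geq1$ and $F\leq j+C'$ form a compact set. For the largest pair in this set, the first claim gives a strategy with penalty $j+O(1)$. That strategy also serves all pairs with smaller $\alpha$ and $V$.

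Give each of these strategies a capital proportional to $j^{-3}$, which is summable over all lines and all $j$. The bound follows by taking $j=\lceil F_t\rceil$.
\end{proof}

A strategy that does not know $V$ must lose a term of order $\log F_t$. Indeed, on a fair coin its wealth is almost surely bounded and $\Lambda_t=\frac{G_t^2}{2t}-o(1)$. By the test of \citet{Erdos42}, almost surely $\frac{G_t^2}{2t}\geq\log\log t+\frac32\log\log\log t$ infinitely often. So, for fixed $\alpha$, the strategy pays at least $R(\alpha,t)+\alpha\log\log\log t-O(1)$ infinitely often.

\section{History of the Problem}

For $\alpha=1$ and a fixed horizon, the answer has long been known. The work of \citet{Shtarkov87} and \citet{OrdentlichC98} gives the minimax regret $\frac12\log\frac{\pi T}2+o(1)$ against the best constant bet. Theorem~\ref{thm:large} is the counterpart of that formula for $\alpha<1$.

The guarantee studied here, with its factor $\alpha$ and the function $\Psi$, comes from a report written in 2017--2018 and made public later \citep{Orabona26a}. That report builds on the link between regret and martingale tail bounds of \citet{RakhlinS17}. Its method was extended to Banach spaces by \citet{JunO19}, and \citet{OrabonaJ24} used it to reach the optimal constant in the law of the iterated logarithm.

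The closest later result that we know is due to \citet{AgrawalR26}. Their mixture has logarithmic regret on every path, and eventual regret at most $(1+o(1))\log\log S_t$ on the paths with bounded wealth and $S_t\to\infty$. They also show that this leading constant is optimal. In view of these works, the leading term $\alpha\log\log V$ for fixed $\alpha$ was to be expected. \citet{Orabona26b} and \citet{Corenflos26} study related iterated-logarithm costs under stochastic criteria, namely expected stopping time and log-optimality. To our knowledge, the minimax value up to $o(1)$, its joint dependence on $\alpha$ and $V$, the second iterated logarithm, and the suboptimality of all mixtures are new.

Several ideas in the proofs are borrowed. Stopping a mixture martingale at a boundary goes back to \citet{RobbinsS70}. The expression $\log\log V+\frac12\log\log\log V-\frac12\log\pi$ is the centering of $\max_{t\leq V}G_t^2/(2t)$ for a fair coin in the limit theorem of \citet{DarlingE56}. We do not use that theorem, but for fixed $\alpha$ our value is $\alpha$ times this centering plus $(1-\alpha)\log(1-\alpha)$. The identity behind $\kappa$ is the known exactness, up to normalization, of Laplace's approximation for the gamma family, used in log-loss prediction by \citet{BartlettGHHK13}. Lemma~\ref{lemma:sign} is a potential argument of the kind developed by \citet{FosterRS18}.

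When $(1-\alpha)V$ stays bounded away from zero and infinity, or when $V$ is a fixed non-integer, our results determine the penalty only up to an additive constant.

\end{document}
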